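# A Short Proof of the Sharp Bounds for Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Cesa-Bianchi, Freund, Haussler, Helmbold, Schapire and Warmuth on predicting bits with the help of $N$ experts. If some expert has loss at most $K$, their algorithm loses at most $\sqrt{K\ln N}+\frac12\log_2N$ more than the best expert. For sequences of length $\ell$ this gives a bound with leading term $\sqrt{(\ell/2)\ln N}$, and no algorithm has a smaller leading constant. We keep the original algorithm, tuning and constants. The two terms of the upper bound come from two applications of the concavity of the logarithm, which replace a numerical case analysis. The lower bound comes from one ratio of binomial coefficients, and uses neither the normal distribution nor Stirling's formula.

Categories and Subject Descriptors: I.2.6 **[Artificial Intelligence]:** Learning

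General Terms: Algorithms, Theory

## 1. *Introduction*

Suppose that you must guess the bits of an arbitrary sequence one at a time, and that $N$ advisers announce their guesses before you make yours. One of them may be good, but you do not know which. How many extra mistakes does this ignorance cost?

Cesa-Bianchi et al. [1997] answered this question with an algorithm **P** that builds on the work of Vovk [1990] and Littlestone and Warmuth [1994]. If the best adviser is known to make at most $K$ mistakes, then the expected number of extra mistakes is at most

$$\sqrt{K\ln N}+\frac{\log_2N}{2}.$$

They deduced a bound for sequences of known length and proved that its leading constant is optimal.

The difficulty of their proof lies in two appendices. For the upper bound, Appendix B verifies an inequality about the parameter of **P**. It differentiates, splits the range at a point near $0.4$, approximates the logarithm differently on the two sides, and evaluates the minimum of a polynomial numerically. For the lower bound, Appendix A combines the central limit theorem, the limit law for Gaussian extremes and Hoeffding's inequality.

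Shorter proofs are known for related upper bounds. For known length $\ell$, Hoeffding's lemma shows that an exponentially weighted average achieves $\sqrt{(\ell/2)\ln N}$ [Cesa-Bianchi 1999; Cesa-Bianchi and Lugosi 2006, Theorem 2.2]. We do not claim to improve on that argument for that bound alone. In terms of $K$, however, the analysis of the weighted average gives $\sqrt{2K\ln N}+\ln N$ [Freund and Schapire 1997], and so loses both constants. Brânzei and Peres [2018] and Filmus et al. [2023] study the optimal loss for given $K$ by game-theoretic methods. For the closed form displayed above, the only earlier proof we know is the original one.

The textbook proof of the lower bound also passes to a Gaussian limit, and then needs the asymptotics of the expected Gaussian maximum [Cesa-Bianchi and Lugosi 2006, Theorem 3.7]. Orabona and Pál [2015] avoid the limit and obtain explicit bounds, using McKay's binomial tail inequality, Stirling's formula and an estimate of Mills' ratio.

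The proof given here uses only first-year calculus, the variance of a sum of coin tosses and Markov's inequality. Its main new step is Lemma 4.3.1, which replaces Appendix B. Writing the number $2-q$ as a weighted mean in two ways produces the two terms of the bound, each with its exact constant. Appendix A is replaced by Lemma 3.1, which shifts the central part of the binomial distribution into the tail.

The surrounding ideas are borrowed. The total weight argument is due to Littlestone and Warmuth and to Vovk. The random experts and the complementary expert come from Cesa-Bianchi et al. [1997]. We pass from a tail bound to an expected maximum by a threshold argument, as Orabona and Pál do. Comparing binomial coefficients through their ratios is classical [Feller 1968, Chapter VII; Matoušek and Vondrák 2008]. By shifting a whole interval we avoid estimating any single coefficient.

Section 2 states the theorem, Section 3 proves the lower bound, and Section 4 proves the upper bounds.

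## 2. *An Overview of the Game and the Bounds*

The game has trials $t=1,\dots,\ell$. On trial $t$, each expert $i$ in a set $\mathcal E$ of $N$ experts announces $\xi_{i,t}\in[0,1]$. The algorithm $A$ then announces $\hat y_t\in[0,1]$, and the outcome $y_t\in\{0,1\}$ is revealed. The losses of the algorithm, of expert $i$ and of the best expert are

$$L_A=\sum_t|\hat y_t-y_t|,\qquad L_i=\sum_t|\xi_{i,t}-y_t|,\qquad L_{\mathcal E}=\min_iL_i .$$

Thus $L_A$ is the expected number of mistakes of a predictor who guesses 1 with probability $\hat y_t$.

We call $L_A-L_{\mathcal E}$ the *net loss*. Let $V_{N,\ell}$ be its min/max value when an adversary chooses the advice and the outcomes. Let $V^{(static)}_{N,\ell}$ be the value when all the advice is fixed and shown to the algorithm before the first trial. This restriction can only help the algorithm, so $V^{(static)}_{N,\ell}\le V_{N,\ell}$.

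The algorithm $\mathbf P(\beta)$ is described in Section 4.1. Its parameter is chosen using the function

$$g(z)=\frac1{1+2z+z^2/\ln2},\qquad g(\infty)=0 .$$

**THEOREM 2.1** (Cesa-Bianchi et al. [1997]).

(a) *Let $N\ge2$, $K\ge0$ and $\beta=g\big(\sqrt{(\ln N)/K}\big)$. Whenever $L_{\mathcal E}\le K$,*

$$L_{\mathbf P(\beta)}-L_{\mathcal E}\le\sqrt{K\ln N}+\frac{\log_2N}{2}.$$

(b) *For all $N,\ell\ge1$ there is an algorithm $\mathbf P'$ such that, on every sequence of $\ell$ trials,*

$$L_{\mathbf P'}-L_{\mathcal E}\le\sqrt{\frac{\ell\ln(N+1)}2}+\frac{\log_2(N+1)}2 .$$

(c) *As $N\to\infty$ and $\ell/\ln N\to\infty$,*

$$V_{N,\ell}\ge V^{(static)}_{N,\ell}\ge(1-o(1))\sqrt{(\ell/2)\ln N}.$$

For $N=1$, the bound in (a) is met by copying the expert.

Parts (a) and (b) are Theorems 4.4.3 and 4.5.1 of the original paper. Part (c) contains its Theorem 3.2.3, in which $\ell$ tends to infinity before $N$ does. Together, (b) and (c) show that both game values are $(1+o(1))\sqrt{(\ell/2)\ln N}$ throughout the range in (c). This gives its Theorem 4.5.2. As in the original argument, the inner limit of that theorem is read as either a lower or an upper limit.

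## 3. *A Lower Bound for Static Experts*

Let $Z$ be the number of heads in $\ell$ fair coin tosses, minus $\ell/2$. It is symmetric about zero, and

$$E|Z|\le\sqrt{E(Z^2)}=\sqrt\ell/2. \tag{1}$$

**LEMMA 3.1.** *If $j$ is a positive integer and $\delta=(2j+4\sqrt\ell)/\ell<1$, then*

$$\Pr(Z\ge j)\ge\tfrac14(1-\delta)^j .$$

PROOF. By (1), Markov's inequality and symmetry, the head counts $k$ with $\ell/2\le k\le\ell/2+\sqrt\ell$ have total probability at least $1/4$. For each such $k$ we have $k+j<\ell$ and

$$\binom{\ell}{k+j}\Big/\binom{\ell}{k}=\prod_{m=1}^j\frac{\ell-k-j+m}{k+m}=\prod_{m=1}^j\left(1-\frac{j+2k-\ell}{k+m}\right)\ge(1-\delta)^j .$$

So the shifted counts $k+j$, all at least $\ell/2+j$, have total probability at least $\frac14(1-\delta)^j$. □

PROOF OF THEOREM 2.1(c). Let all the $\xi_{i,t}$ and $y_t$ be independent fair bits. Every algorithm has expected loss $\ell/2$, even if it sees all the advice in advance. The variables $Z_i=\ell/2-L_i$ are independent copies of $Z$, as one sees by conditioning on the outcomes. Hence $V^{(static)}_{N,\ell}\ge E\max_iZ_i$.

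Put $a=\sqrt{(\ell/2)\ln N}$. The hypotheses say that $\sqrt\ell=o(a)$ and $a=o(\ell)$. Fix $0<\theta<1$, and let $j=\lceil\theta a\rceil$ and $p=\Pr(Z\ge j)$. In Lemma 3.1 we then have $\delta\to0$ and $j\delta\sim2j^2/\ell\sim\theta^2\ln N$. Thus $p\ge N^{-\theta^2-o(1)}$, and $Np\to\infty$.

The maximum of the $Z_i$ is always at least $-|Z_1|$, and it is at least $j$ with probability $1-(1-p)^N\ge1-e^{-Np}$. By (1),

$$E\max_iZ_i\ \ge\ j\,(1-e^{-Np})-\sqrt\ell/2\ =\ (\theta-o(1))\,a .$$

Since $\theta<1$ was arbitrary, the claim follows. □

## 4. *A Short Analysis of Algorithm* **P**

### 4.1. The Algorithm

Fix $0\le\beta<1$ and put

$$\gamma=\left(\frac{1+\beta}2\right)^2,\qquad\text{so that}\quad\beta\le\gamma<1 .$$

Algorithm $\mathbf P(\beta)$ starts with weights $w_{i,1}=1$. On trial $t$ it does the following.

1. It computes $W_t=\sum_iw_{i,t}$ and $r_t=\sum_iw_{i,t}\,\xi_{i,t}/W_t$.

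2. It predicts any $\hat y_t\in[0,1]$ such that
$$1-(1-\beta)|r_t-y|\le\gamma^{|\hat y_t-y|}\qquad\text{for both }y=0\text{ and }y=1. \tag{2}$$

3. It sets $w_{i,t+1}=w_{i,t}\,U(|\xi_{i,t}-y_t|)$, where $U$ is any function satisfying
$$\beta^s\le U(s)\le1-(1-\beta)s\qquad(0\le s\le1). \tag{3}$$

Taking logarithms turns (2) into condition (6) of Cesa-Bianchi et al. [1997], and (3) is their condition (7). Our analysis therefore covers every version of their algorithm.

We use $\beta=0$ only when some expert has zero loss. With the convention $0^0=1$, that expert keeps weight 1, so $W_t$ is always positive.

Both conditions can be met. For (3), this follows from the convexity of $\beta^s$. For (2), call the two left-hand sides $b_0,b_1\in[0,1]$. Their sum is $1+\beta$, so $b_0b_1\le\gamma$. Define $\hat y_t\in[0,1]$ by $\gamma^{\hat y_t}=\max(b_0,\gamma)$. Then $b_0\le\gamma^{\hat y_t}$ and $b_1\gamma^{\hat y_t}\le\gamma$, which is (2).

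### 4.2. Performance for Fixed $\beta$

The first step is the usual comparison of one weight with the total weight.

**LEMMA 4.2.1.** $\ \beta^{L_{\mathcal E}}\le N\gamma^{L_{\mathbf P(\beta)}}$.

PROOF. Since $y_t$ is a bit, $|\xi-y_t|$ is an affine function of $\xi\in[0,1]$. So (3) and (2) give

$$W_{t+1}\le W_t\big(1-(1-\beta)|r_t-y_t|\big)\le W_t\,\gamma^{|\hat y_t-y_t|}.$$

The final total weight is therefore at most $N\gamma^{L_{\mathbf P(\beta)}}$. By (3), the best expert contributes at least $\beta^{L_{\mathcal E}}$ to it. □

### 4.3. Performance for a Known Loss Bound

The next lemma accounts for the form of the bound and for both of its constants.

**LEMMA 4.3.1.** *For $K>0$ and $x\ge0$, let*

$$D(x)=K\ln K+(K+2x)\ln(K+2x)-2(K+x)\ln(K+x).$$

*Then $D(x)\ge0$ and*

$$x\le\sqrt{K\,D(x)}+\frac{D(x)}{\ln4}.$$

PROOF. Put $q=K/(K+x)\in(0,1]$ and $h=K\ln(1/q)$. Differentiating in $x$ gives $h'=q$ and $D'=2\ln(2-q)$. Now

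$$2-q\;=\;q\cdot\frac1q+(1-q)\cdot1\;=\;q\cdot1+(1-q)\cdot2 .$$

The concavity of the logarithm, applied to each of these two means, gives

$$D'\ge2q\ln\frac1q=\left(\frac{h^2}K\right)'\qquad\text{and}\qquad D'\ge(1-q)\ln4=(x-h)'\,\ln4 .$$

Since $D(0)=h(0)=0$, it follows that $D\ge h^2/K$ and $D\ge(x-h)\ln4$. Hence

$$x=h+(x-h)\le\sqrt{KD}+D/\ln4 .\qquad\square$$

PROOF OF THEOREM 2.1(a). Write $L=L_{\mathbf P(\beta)}$, and let $R=\sqrt{K\ln N}+(\ln N)/\ln4$ be the claimed bound. If $K=0$, then $\beta=0$ and Lemma 4.2.1 reads $1\le N4^{-L}$, which is the claim.

Let $K>0$. The function $d\mapsto\sqrt{Kd}+d/\ln4$ is strictly increasing and equals $R$ at $d=\ln N$. So Lemma 4.3.1 gives $D(R)\ge\ln N$. The definition of $g$ says that $\beta=K/(K+2R)$. Thus $\gamma=(K+R)^2/(K+2R)^2$, and

$$\frac{\beta^K}{\gamma^{K+R}}=e^{D(R)}\ge N. \tag{4}$$

Using Lemma 4.2.1, then $\beta\le\gamma$ and $L_{\mathcal E}\le K$, and finally (4), we obtain

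$$\gamma^{L-L_{\mathcal E}}\ \ge\ \frac1N\left(\frac\beta\gamma\right)^{L_{\mathcal E}}\ \ge\ \frac1N\left(\frac\beta\gamma\right)^{K}\ \ge\ \gamma^R .$$

As $\gamma<1$, this means that $L-L_{\mathcal E}\le R$. □

### 4.4. Performance for a Known Number of Trials

PROOF OF THEOREM 2.1(b). Add an expert who predicts $1-\xi_{1,t}$. Its loss and that of the first expert sum to $\ell$, so the best of the $N+1$ experts has loss at most $\min(L_{\mathcal E},\ell/2)$. Let $\mathbf P'$ run $\mathbf P(\beta)$ on the enlarged set with $\beta=g\big(\sqrt{2\ln(N+1)/\ell}\big)$, and apply part (a) with $K=\ell/2$. □

The same reduction shows that the coefficient of $\sqrt{K\ln N}$ in (a) is optimal. An algorithm with net loss at most $c\sqrt{K\ln N}+O(\ln N)$ for all $K$ and $N$, with a constant $c<1$, would contradict part (c).

## 5. *Conclusions*

Once the standard weight argument is in place, the upper bounds reduce to two instances of the concavity of the logarithm. Once the advice and outcomes are chosen at random, the lower bound reduces to shifting an interval of binomial coefficients.

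The original paper uses parts (a) and (b) in its doubling algorithm and in its applications to pattern recognition. We have not revisited those deductions or the exact min/max recursion. Since the algorithm and its constants are unchanged, the deductions apply as they stand.
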